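\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{setting}{Setting}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\FN}{\mathcal{F}_{\mathrm{NN}}}
\newcommand{\SX}{\mathcal{S}_{\mathcal{X}}}
\newcommand{\SY}{\mathcal{S}_{\mathcal{Y}}}
\newcommand{\EN}{E_{\mathcal{X}}^n}
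\newcommand{\DN}{D_{\mathcal{X}}^n}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\noise}{\boldsymbol{\epsilon}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Sharp Minimax Rates for Auto-Encoder-Based Nonlinear Model Reduction in Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator between function spaces can be learned from a moderate amount of data when its inputs depend on few parameters. The Auto-Encoder-based Neural Network (AENet) exploits this by compressing the inputs to $d$ latent variables and then regressing the outputs on them. Liu, Dahal, Lai and Liao bounded its squared generalization error by $n^{-1/(2+d)}\log^3 n$, times a constant that grows with the input and output grids, and left the optimal rate open. We determine this rate. When the outputs are observed at $D_2$ uniform grid points in dimension $m$, with noise of variance $\sigma^2$, it is the smaller of $1$ and
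\[
n^{-\frac{2}{\max\{d,2\}}}+\min\Big\{\Big(\frac{\sigma^2}{n}\Big)^{\frac{2}{2+d}},\ \Big(\frac{\sigma^2}{nD_2}\Big)^{\frac{2}{2+d+m}}\Big\}.
\]
AENet attains it when both stages minimize the empirical loss over ReLU networks with bounded Lipschitz constants, and no estimator does better. The bounds contain no logarithmic factor, and their constants depend on neither grid. For AENet without Lipschitz constraints we prove the rate $n^{-2/(2+d)}\log^2 n$, which doubles the known exponent. Our results hold with or without splitting the data between the stages.
\end{abstract}

\section{Introduction}

Neural networks are now a common substitute for expensive simulations in science and engineering. The object to be learned is often an operator, such as the map from the initial state of a differential equation to a later state. Well-known architectures for this task include DeepONet \cite{lu}, the Fourier Neural Operator \cite{fno} and PCANet \cite{pcanet}.

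The main statistical obstacle is the dimension of the inputs. For Lipschitz operators and infinite-dimensional input distributions, the minimax error decays more slowly than any power of the sample size $n$ \cite{amp,yliu}. Algebraic rates become possible when the inputs are described by $d$ parameters. If the dependence on these parameters is nonlinear, as in transport problems, it is natural to recover them with an Auto-Encoder \cite{lee,fresca}.

Liu, Dahal, Lai and Liao \cite{ldll} gave a statistical theory for this approach. Their estimator, AENet, trains an Auto-Encoder on the inputs, freezes the encoder, and fits a second network from the latent variables to the outputs. They proved that its squared generalization error is at most
\begin{equation}\label{eq:old}
C(1+\sigma^2)\,n^{-\frac{1}{2+d}}\log^3 n ,
\end{equation}
where $C$ is polynomial in the size $D_1$ of the input grid and linear in the size $D_2$ of the output grid. They left open whether the exponent can be improved. We know of no later improvement for this estimator.

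Better rates are available for related problems. The benchmark for scalar Lipschitz regression is $n^{-2/(2+d)}$ \cite{stone}. A single network trained end to end nearly attains it on low-dimensional sets \cite{ni,cjlz,nl}, also in operator learning \cite{lyczl}, with extra logarithms and with constants that involve the ambient dimension. For scalar functions on a cube, the logarithms were removed in \cite{ob} in one dimension, and recently by Nagler \cite{nagler} in general. Reconstruction by Auto-Encoders is analyzed in \cite{cae,yll}, with the rate $n^{-2/(2+d)}\log^4n$ in \cite{cae}. These works do not treat regression on a frozen encoder trained for reconstruction. The difficulty there is that the learned latent variables need not resemble the true ones.

Two other classical facts suggest that even $n^{-2/(2+d)}$ is not the final answer. Without noise, a Lipschitz function of $d\ge2$ variables can be learned at the rate $n^{-2/d}$ \cite{kk,bd}. For functional data, the effect of measurement noise diminishes as the grid is refined \cite{cy,yy}. We show that both effects are present in the model of \cite{ldll}, and that AENet can exploit them fully.

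\subsection*{Summary of our main results}

We keep the two training stages and the loss functions of \cite{ldll}. For our main result we resize the networks, require their Lipschitz constants to be bounded, and append a fixed upsampling map when the output grid is finer than the target accuracy. For the usual quadrature rules on an $m$-dimensional output domain, Theorem \ref{thm:upper} bounds the squared generalization error by
\begin{equation}\label{eq:new}
C\min\bigg\{1,\ n^{-\frac{2}{\max\{d,2\}}}+\min\Big\{\Big(\frac{\sigma^2}{n}\Big)^{\frac{2}{2+d}},\Big(\frac{\sigma^2}{nD_2}\Big)^{\frac{2}{2+d+m}}\Big\}\bigg\},
\end{equation}
where $C$ is independent of $n,\sigma,D_1$ and $D_2$. Our contributions are as follows.

\medskip
{\bf Minimax optimality:} Theorem \ref{thm:lower} gives a lower bound of the same order for all estimators, simultaneously in $n,\sigma,D_1,D_2$. It holds even when the true latent variables are known. Learning them therefore costs at most a constant factor.

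{\bf Benefit of fine grids:} The bound \eqref{eq:old} worsens when either grid is refined, whereas \eqref{eq:new} is unaffected by $D_1$ and improves with $D_2$. For fixed $\sigma>0$ and $d\ge 2$ there are three regimes:
\begin{center}
\begin{tabular}{lll}
\toprule
Output grid & Optimal rate & For $d=2$, $m=1$\\
\midrule
$D_2\le n^{m/(2+d)}$ & $n^{-2/(2+d)}$ & $n^{-1/2}$\\
$n^{m/(2+d)}\le D_2\le n^{(2+m)/d}$ & $(nD_2)^{-2/(2+d+m)}$ & $(nD_2)^{-2/5}$\\
$D_2\ge n^{(2+m)/d}$ & $n^{-2/d}$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
The last column has the dimensions of the experiments in \cite{ldll}, for which \eqref{eq:old} gives $n^{-1/4}\log^3n$.

{\bf Unconstrained networks:} With no Lipschitz constraint and no upsampling, the estimator is that of \cite{ldll} up to the choice of network sizes. Theorem \ref{thm:free} improves \eqref{eq:old} to $n^{-2/(2+d)}\log^2 n$ in this case.

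{\bf Stable approximation:} Both upper bounds rest on Theorem \ref{thm:approx}. It provides an encoder network of accuracy $O(\eps)$ with $O(D_1\eps^{-d})$ parameters, whose Lipschitz constant on the whole ambient space is independent of $\eps$ and $D_1$.

{\bf No data splitting:} The analysis in \cite{ldll} requires independent samples in the two stages, while the experiments there use one sample for both. Our theorems cover both choices.

\subsection*{Organization}
Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:model} describes the model and the estimator. The theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:disc} discusses their limitations. Appendix \ref{app} contains the proofs of the lemmas.

\section{Preliminaries and discretization of functions}\label{sec:prelim}

\subsection{Notation}
We write $\Lip(F)$ for the Lipschitz constant of $F$, and $\CL$ for the coordinatewise clipping $t\mapsto\min\{\max\{t,-1\},1\}$. The covering number $\cN(\delta,\Theta,\|\cdot\|)$ is the least number of closed balls of radius $\delta$, with arbitrary centers, that cover $\Theta$. Two points of $\ZZ^d$ are \emph{adjacent} if their $\ell^1$ distance is $1$. For $l\ge0$, $\cQ_l$ denotes the dyadic partition of $[-1,1]^d$ into $2^{ld}$ cubes of side $s_l=2^{1-l}$. Boundaries are assigned so that these partitions are nested.

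Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on the \emph{model constants} $d,m,L_f,L_g,L_\Psi,R,G$ introduced below. A network parameter written as $O(x)$ is set to $\lceil Cx\rceil$ for a sufficiently large such $C$.

\subsection{Function spaces and discretization}
Input functions live on a compact domain $\Omega_\cX$, and output functions on a compact domain $\Omega_\cY\subset[0,1]^m$. Their $L^2$ norms are $\|\cdot\|_\cX$ and $\|\cdot\|_\cY$. They are observed through
\[
\SX(u)=(u(x_i))_{i=1}^{D_1},\qquad \SY(v)=(v(y_j))_{j=1}^{D_2},
\]
for fixed grid points $x_i\in\Omega_\cX$ and $y_j\in\Omega_\cY$. Positive quadrature weights define Hilbert norms
\[
\|a\|_{\SX}^2=\sum_i\omega_i'a_i^2\ \text{ on }\RR^{D_1},\qquad \|a\|_{\SY}^2=\sum_j\omega_ja_j^2\ \text{ on }\RR^{D_2}.
\]
We scale the domains so that $\sum_i\omega_i'\le1$ and $\sum_j\omega_j\le1$. Both norms are then at most $\|\cdot\|_\infty$. We put $\bar\omega=\max_j\omega_j$. The midpoint, trapezoidal and Simpson rules have $\bar\omega=O(1/D_2)$.

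For $\eps\in(0,1]$, partition $[0,1]^m$ into $\lceil1/\eps\rceil^m$ congruent cubes, and let $B_1,\dots,B_q$ be those that contain a grid point. Then
\begin{equation}\label{eq:q}
q\le\min\{D_2,(2/\eps)^m\}.
\end{equation}
The \emph{upsampling map} $P_\eps:\RR^q\to\RR^{D_2}$ is given by $(P_\eps a)_j=a_r$ for $y_j\in B_r$. It is a mere relabeling when no cube contains two grid points.

Lipschitz constants always refer to the norms $\|\cdot\|_{\SX}$ on $\RR^{D_1}$, $\|\cdot\|_2$ on $\RR^d$, $\|\cdot\|_{\SY}$ on $\RR^{D_2}$, and $\|P_\eps\cdot\|_{\SY}$ on $\RR^q$.

\subsection{Deep neural networks}
Let $\FN(d_1,d_2,L,p,K,\kappa,M;\Lambda)$ be the set of maps $F:\RR^{d_1}\to[-M,M]^{d_2}$ with $\Lip(F)\le\Lambda$ that have the form
\[
F(x)=W_{L'}\ReLU\big(\cdots\ReLU(W_1x+b_1)\cdots\big)+b_{L'},\qquad L'\le L,
\]
with hidden layers of width at most $p$ and with at most $K$ nonzero weights and biases, each of magnitude at most $\kappa$. The choice $\Lambda=\infty$ gives the classes used in \cite{ldll}.

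We use the usual consequences of $t=\ReLU(t)-\ReLU(-t)$. Composing two networks adds their depths, at most doubles their total number of parameters, and inserts one hidden layer twice as wide as the interface. Carrying a number through one more layer costs $O(1)$ parameters, and so does taking the maximum or minimum of $O(1)$ numbers.

\section{Nonlinear model reduction by AENet}\label{sec:model}

\subsection{Problem formulation}
\begin{setting}\label{set}
Let $\cM$ be a set of continuous functions on $\Omega_\cX$, and let $\gamma$ be a probability measure on $\cM$. The unknown operator $\Psi$ maps $\cM$ to continuous functions on $\Omega_\cY$ and satisfies $\|\Psi(u)-\Psi(u')\|_\cY\le L_\Psi\|u-u'\|_\cX$. For i.i.d.\ $u_1,\dots,u_{2n}\sim\gamma$ we observe
\[
\tu_i=\SX(u_i),\qquad \widehat v_i=\SY(\Psi(u_i))+\noise_i .
\]
The entries $\noise_{ij}$ of the noise vectors are independent of each other and of the inputs. They satisfy $\EE e^{t\noise_{ij}}\le e^{\sigma^2t^2/2}$ for all $t\in\RR$, where $\sigma\ge0$.
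\end{setting}

\begin{assumption}\label{as:grid}
For all $u,u'\in\cM$, with $v=\Psi(u)$ and $v'=\Psi(u')$,
\[
\tfrac12\|u-u'\|_\cX\le\|\SX(u-u')\|_{\SX}\le2\|u-u'\|_\cX,\qquad
\tfrac12\|v-v'\|_\cY\le\|\SY(v-v')\|_{\SY}\le2\|v-v'\|_\cY .
\]
\end{assumption}

\subsection{Low-dimensional nonlinear models}
\begin{assumption}\label{as:latent}
There is a bijection $f$ from $\cM$ onto a set $Z\subset[-1,1]^d$ such that $f$ is $L_f$-Lipschitz and $g=f^{-1}$ is $L_g$-Lipschitz, for the norms $\|\cdot\|_\cX$ and $\|\cdot\|_2$. Moreover, $|u|\le R$ and $|\Psi(u)|\le R$ pointwise for all $u\in\cM$.
\end{assumption}

\begin{assumption}\label{as:space}
$|\Psi(u)(y)-\Psi(u)(y')|\le G\|y-y'\|_\infty$ for all $u\in\cM$ and $y,y'\in\Omega_\cY$.
\end{assumption}

These hypotheses are taken from \cite{ldll}, with the following differences. We state Assumption \ref{as:grid} for differences of functions, which is how it is used there. We describe the noise directly by its grid values, which are all that enter the data. We allow $Z$ to be any subset of the cube, for instance an annulus. Assumption \ref{as:space} follows from the uniform gradient bound on the outputs in \cite{ldll} when $\Omega_\cY$ is convex, and Theorem \ref{thm:free} does not need it. No regularity of $\gamma$ is assumed.

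Write $\tu=\SX(u)$ and $\tM=\SX(\cM)$. Define the discretized maps
\[
\tf(\tu)=f(u),\qquad \tg=\SX\circ g,\qquad \Phi(\tu)=\SY(\Psi(u)),
\]
and the closed convex set
\[
\cK=\big\{v\in[-R,R]^{D_2}:\ |v_j-v_{j'}|\le G\|y_j-y_{j'}\|_\infty\text{ for all }j,j'\big\}.
\]

\begin{lemma}\label{lem:ext}
Under Assumptions \ref{as:grid} and \ref{as:latent}, the maps $\tf,\tg,\Phi$ are well defined, with Lipschitz constants at most $2L_f$, $2L_g$ and $4L_\Psi$. With the same bounds, $\tg$ extends to a map $\RR^d\to[-R,R]^{D_1}$ and $\Phi$ extends to a map $\RR^{D_1}\to[-R,R]^{D_2}$. Under Assumption \ref{as:space}, the extension of $\Phi$ can be taken with values in $\cK$.
\end{lemma}
Lemma \ref{lem:ext} is proved in Appendix \ref{app:ext}. We denote the extensions by the same letters.

\subsection{AENet}
Let $I_1=\{1,\dots,n\}$. Let $I_2$ be either $\{n+1,\dots,2n\}$ (data splitting) or $I_1$ (no splitting). Given network classes $\FN^E,\FN^D,\FN^\Gamma$, the estimator of \cite{ldll} is defined as follows.

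\medskip
{\bf Stage I:} Train an Auto-Encoder on the inputs,
\begin{equation}\label{eq:stage1}
(\DN,\EN)\in\argmin_{D\in\FN^D,\ E\in\FN^E}\ \frac1n\sum_{i\in I_1}\|D\circ E(\tu_i)-\tu_i\|_{\SX}^2 .
\end{equation}

{\bf Stage II:} Regress the outputs on the learned latent variables,
\begin{equation}\label{eq:stage2}
\Gamma^n_\NN\in\argmin_{\Gamma'\in\FN^\Gamma}\ \frac1n\sum_{i\in I_2}\|\Gamma'\circ\EN(\tu_i)-\widehat v_i\|_{\SY}^2 .
\end{equation}

The estimate of $\Phi$ is $\Phi^n_\NN=\Gamma^n_\NN\circ\EN$. Minimizers exist because the admissible parameter sets are compact. Our results hold for every measurable choice of minimizers in which Stage I uses only its own inputs. The squared generalization error of an estimator $\widehat\Phi$ is
\[
\cR(\widehat\Phi)=\EE_{\rm data}\,\EE_{u\sim\gamma}\|\widehat\Phi\circ\SX(u)-\SY\circ\Psi(u)\|_{\SY}^2 .
\]

\section{Main results on approximation and generalization errors}\label{sec:main}

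\subsection{Approximation theory of AENet}
We begin by approximating each component of AENet with a network whose Lipschitz constant stays bounded as the accuracy increases and the grids are refined.

\begin{theorem}\label{thm:approx}
Let Assumptions \ref{as:grid} and \ref{as:latent} hold. For $\eps\in(0,1]$ put $N=\eps^{-d}$, $\ell=\log(2/\eps)$ and $\Lambda=4\sqrt d\max\{L_f,L_g\}$.
\begin{itemize}
\item[(i)] The class $\FN^E=\FN(D_1,d,L_1,p_1,K_1,\kappa_1,1;\Lambda)$ with
\[
L_1=O(\ell),\quad p_1=O(N),\quad K_1=O(D_1N),\quad \kappa_1=O(1)
\]
contains a network $\tf_\NN$ with $\sup_{\tM}\|\tf_\NN-\tf\|_2\le C\eps$.
\item[(ii)] The class $\FN^D=\FN(d,D_1,L_2,p_2,K_2,\kappa_2,R;\Lambda)$ with
\[
L_2=O(1),\quad p_2=O(N),\quad K_2=O(D_1N),\quad \kappa_2=O(\eps^{-1})
\]
contains a network $\tg_\NN$ with $\sup_{[-1,1]^d}\|\tg_\NN-\tg\|_{\SX}\le C\eps$. Consequently,
\begin{equation}\label{eq:recon}
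\sup_{\tu\in\tM}\|\tg_\NN\circ\tf_\NN(\tu)-\tu\|_{\SX}\le C\eps .
\end{equation}
\item[(iii)] Let $\FN^\Gamma=\{P_\eps\circ F:\ F\in\FN(d,q,L_3,p_3,K_3,\kappa_3,R;\Lambda_3)\}$ with
\[
L_3=O(1),\quad p_3=K_3=O(qN/\ell),\quad \kappa_3=O(\eps^{-(d+m+1)}),\quad \Lambda_3=O(1).
\]
For every $T:[-1,1]^d\to\cK$ with $\Lip(T)\le4L_\Psi\Lambda$, there is $T_\NN\in\FN^\Gamma$ with $\sup_{[-1,1]^d}\|T_\NN-T\|_{\SY}\le C\eps$.
\end{itemize}
\end{theorem}

Theorem \ref{thm:approx} is proved in Section \ref{sec:pf-approx}. Stable encoders and decoders are studied abstractly in \cite{cdpw}. Part (ii) is standard piecewise linear interpolation, as in \cite{yar18,hk}.

Part (i) starts from McShane's extension formula \cite{mcshane}. For the $\ell^1$ and $\ell^\infty$ distances this formula is a ReLU network \cite{hgk}, but converting those distances to $\|\cdot\|_{\SX}$ can cost a power of $D_1$. We replace the distance by boundedly many linear functionals at each scale and location, in the spirit of well-separated pair decompositions \cite{ck}.

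In part (iii), the factor $1/\ell$ in $K_3$ will cancel the logarithm in the entropy of the class. We obtain it by sharing repeated patterns. This idea goes back to Lupanov \cite{lupanov} and was used for univariate ReLU approximation in \cite{yar17}. The same cancellation underlies the scalar results of \cite{ob,nagler}. Here it must hold uniformly in the number of outputs and preserve the Lipschitz bound.

\subsection{Generalization error of AENet}
Define
\begin{equation}\label{eq:rate}
\tau=\frac{\sigma^2\bar\omega}{n},\qquad
h=\min\Big\{(D_2\tau)^{\frac1{2+d}},\ \tau^{\frac1{2+d+m}}\Big\},\qquad
\eps_n=\max\Big\{n^{-\frac1{\max\{d,2\}}},\ \min\{h,1\}\Big\}.
\end{equation}
When $\bar\omega$ is of order $1/D_2$, the quantity $\eps_n^2$ has the order displayed in \eqref{eq:new}.

\begin{theorem}\label{thm:upper}
In Setting \ref{set}, let Assumptions \ref{as:grid}--\ref{as:space} hold. Train AENet by \eqref{eq:stage1} and \eqref{eq:stage2}, with or without data splitting, over the classes of Theorem \ref{thm:approx} with $\eps=\eps_n$. Then, for all $n\ge1$, $\sigma\ge0$, $D_1$ and $D_2$,
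\[
\cR(\Phi^n_\NN)\le C\eps_n^2,
\]
where $C$ depends only on $d,m,L_f,L_g,L_\Psi,R,G$.
\end{theorem}

This bound cannot be improved by any method.

\begin{theorem}\label{thm:lower}
Let $\Omega_\cY=[0,1]^m$ carry the midpoint grid with $D_2=s^m$ points and weights $\omega_j=1/D_2$, and let the noise entries be Gaussian with variance $\sigma^2\ge0$. Fix $L_\Psi,R,G>0$. Fix any $\cM$ and $\SX$ that satisfy the conditions on the inputs in Assumptions \ref{as:grid} and \ref{as:latent} with $Z=[-1,1]^d$. Then, for all $n,s\ge1$,
\[
\inf_{\widehat\Phi}\ \sup_{\Psi,\gamma}\ \cR(\widehat\Phi)\ge c\,\eps_n^2,
\]
where $c>0$ depends only on the model constants. The supremum is over all $\Psi$ and $\gamma$ allowed by Setting \ref{set} and Assumptions \ref{as:grid}--\ref{as:space}. The infimum is over all estimators based on the $2n$ observations, including those that know $f$, $g$ and $\gamma$.
\end{theorem}

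The operators used in the proof have $C^1$ outputs with $\|\nabla\Psi(u)\|_1\le G$, as required in \cite{ldll}. For $d\ge2$, the proof uses uniformly distributed latent variables.

Our last theorem concerns unconstrained networks.

\begin{theorem}\label{thm:free}
In Setting \ref{set}, let Assumptions \ref{as:grid} and \ref{as:latent} hold. Let $n\ge2$, $\eps=n^{-1/(2+d)}$, $N=\eps^{-d}$ and $\bar D=D_1+D_2$. In Stage I use the classes of Theorem \ref{thm:approx}(i) and (ii) with $\Lambda$ replaced by $\infty$. In Stage II use $\FN^\Gamma=\FN(d,D_2,L_4,p_4,K_4,\kappa_4,R;\infty)$ with
\[
L_4=O(\log n),\quad p_4=O(N+\bar D),\quad K_4=O(\bar DN),\quad \kappa_4=O(\eps^{-1}).
\]
Then, with or without data splitting,
\[
\cR(\Phi^n_\NN)\le C(1+\sigma^2)\,\bar D\,n^{-\frac2{2+d}}\log n\,\log(n\bar D).
\]
\end{theorem}

Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:free} are proved in Sections \ref{sec:pf-upper}, \ref{sec:pf-lower} and \ref{sec:pf-free}.

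\begin{remark}\label{rem:sharp}
For the classes in Theorem \ref{thm:free}, the exponent $2/(2+d)$ cannot be improved for all minimizers, even if $\sigma=0$. Take $g$ linear, uniform latent variables, $\Psi=0$ and $\sum_j\omega_j=1$. Stage I then has a minimizer with $\EN=\tf$ on $\tM$. Divide $[-1,1]$ into $2n$ equal intervals. At least $n$ of them have no first latent coordinate of a Stage II input in their interior. Place tents of height $R$ on $\lfloor N\rfloor$ of these, and copy the result to all outputs. This function lies in $\FN^\Gamma$, since its slope $2nR$ can be produced by $O(\log n)$ layers. Its training loss is zero, and its error is $R^2\lfloor N\rfloor/(6n)\ge cn^{-2/(2+d)}$.
\end{remark}

\begin{remark}
The estimator of Theorem \ref{thm:upper} is $\Lambda\Lambda_3$-Lipschitz on $\RR^{D_1}$. Suppose a test input is given on another grid and is interpolated to a vector $\tu'\in\RR^{D_1}$. Then
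\[
\EE\|\Phi^n_\NN(\tu')-\Phi(\tu)\|_{\SY}^2\le C\eps_n^2+C\,\EE\|\tu'-\tu\|_{\SX}^2 .
\]
This bounds the interpolation term that is left unestimated in \cite[Remark 2]{ldll}.
\end{remark}

\section{Proof of main results}\label{sec:proof}

\subsection{Proof of the approximation theory in Theorem \ref{thm:approx}}\label{sec:pf-approx}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
We construct the three networks in turn.

\medskip
\noindent$\bullet$ {\bf The encoder.} Put $a=2L_f$, $b=2\sqrt dL_g$ and $\beta=1+6ab$. By Lemma \ref{lem:ext},
\begin{equation}\label{eq:bilip}
a^{-1}\|z-z'\|_\infty\le\|\tg(z)-\tg(z')\|_{\SX}\le b\|z-z'\|_\infty\qquad(z,z'\in Z).
\end{equation}
Let $J=\lceil\log_2(1/\eps)\rceil$. We consider only those cubes of $\cQ_0,\dots,\cQ_J$ that meet $Z$. In each such cube $Q$ choose $z_Q\in Q\cap Z$, and put $x_Q=\tg(z_Q)$. Call $Q,Q'\in\cQ_l$ \emph{neighbors} if $\|z_Q-z_{Q'}\|_\infty\le(2\beta+3)s_l$. Each cube has $O(1)$ neighbors, itself included. Let $e_{QQ'}$ be the $\|\cdot\|_{\SX}$-unit vector in the direction $x_{Q'}-x_Q$, with $e_{QQ}=0$.

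We approximate the first coordinate of $\tf$; the others are treated in the same way. For $Q\in\cQ_l$ and $x\in\RR^{D_1}$ define
\[
\phi_Q(x)=(z_Q)_1+2a\max_{Q'\text{ neighbor of }Q}\langle x-x_Q,e_{QQ'}\rangle_{\SX}-(1+2ab)s_l ,
\]
and let
\[
F(x)=\min_{Q_0\supset\dots\supset Q_J}\ \max_{0\le l\le J}\phi_{Q_l}(x),
\]
where the minimum runs over all chains with $Q_l\in\cQ_l$. Maxima and minima preserve Lipschitz bounds, so $F$ is $2a$-Lipschitz on $\RR^{D_1}$. We claim that
\begin{equation}\label{eq:claim}
z_1-\beta s_J\le F(x)\le z_1\qquad\text{for }x=\tg(z),\ z\in Z.
\end{equation}

If $z\in Q\in\cQ_l$, then \eqref{eq:bilip} gives $\phi_Q(x)\le z_1+s_l+2abs_l-(1+2ab)s_l=z_1$. The chain of cubes containing $z$ therefore yields the upper bound.

For the lower bound, first let $Q\in\cQ_l$ be such that $r=\|z-z_Q\|_\infty\le(2\beta+2)s_l$. The cube $Q'\in\cQ_l$ containing $z$ is a neighbor of $Q$, and
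\[
\langle x-x_Q,e_{QQ'}\rangle_{\SX}\ge\|x_{Q'}-x_Q\|_{\SX}-\|x-x_{Q'}\|_{\SX}\ge\|x-x_Q\|_{\SX}-2\|x-x_{Q'}\|_{\SX}\ge\frac ra-2bs_l .
\]
Since $(z_Q)_1\ge z_1-r$, we obtain
\begin{equation}\label{eq:philow}
\phi_Q(x)\ge z_1+r-\beta s_l .
\end{equation}
Now take any chain and put $r_l=\|z-z_{Q_l}\|_\infty$. If $r_l\le\beta s_l$ for all $l$, then \eqref{eq:philow} gives $\phi_{Q_J}(x)\ge z_1-\beta s_J$. Otherwise let $l$ be the first index with $r_l>\beta s_l$. Then $l\ge1$ because $r_0\le s_0$, and $r_l\le r_{l-1}+s_{l-1}\le(2\beta+2)s_l$. So \eqref{eq:philow} applies and gives $\phi_{Q_l}(x)\ge z_1$. This proves \eqref{eq:claim}.

To realize $F$ as a network, put $F_Q=\phi_Q$ for $Q\in\cQ_J$, and
\[
F_Q=\max\Big\{\phi_Q,\ \min_{Q'\text{ child of }Q}F_{Q'}\Big\}
\]
at the coarser levels. Then $F=F_{[-1,1]^d}$. The first layer evaluates the $O(2^{Jd})=O(N)$ affine functions occurring in the $\phi_Q$, using $O(D_1N)$ parameters. These parameters are $O(1)$, because a unit vector $e$ satisfies $|\omega_i'e_i|\le1$ and $|\langle x_Q,e\rangle_{\SX}|\le R$. Each level of the recursion takes $O(1)$ layers. A value $\phi_Q$ with $Q\in\cQ_l$ is carried through $O(J-l+1)$ layers before it is used. All later layers together therefore need $O(\sum_l2^{ld}(J-l+1))=O(N)$ neurons and parameters.

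Finally, stack the $d$ coordinates and apply $\CL$. The resulting network $\tf_\NN$ has Lipschitz constant at most $2a\sqrt d\le\Lambda$ and error at most $\sqrt d\beta s_J\le C\eps$ on $\tM$.

\medskip
\noindent$\bullet$ {\bf The decoder.} For $x\in\RR^d$ let
\[
\psi(x)=\ReLU\big(1-\max\{0,x_1,\dots,x_d\}+\min\{0,x_1,\dots,x_d\}\big).
\]
For an integer $k\ge1$ and $i\in\{0,\dots,k\}^d$ let $z^i=2i/k-\mathbf 1$. Given vectors $v_i$ in a finite-dimensional normed space, define
\[
\cI[v](z)=\sum_iv_i\,\psi\Big(\frac k2(\CL(z)+\mathbf 1)-i\Big),\qquad z\in\RR^d .
\]
The following standard facts are verified in Appendix \ref{app:kuhn}.

\begin{lemma}\label{lem:kuhn}
We have $\psi(x)=0$ for $\|x\|_\infty\ge1$, and $\sum_{i\in\ZZ^d}\psi(x-i)=1$ for all $x$. The value $\cI[v](z)$ is a convex combination of the $v_i$ with $\|z^i-\CL(z)\|_\infty\le2/k$. Moreover,
\[
\Lip(\cI[v])\le\frac{\sqrt d\,k}2\max_{i,i'\text{ adjacent}}\|v_i-v_{i'}\| .
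\]
\end{lemma}

Take $k=\lceil1/\eps\rceil$, $v_i=\tg(z^i)$ and $\tg_\NN=\cI[v]$. By Lemma \ref{lem:kuhn}, this map has values in $[-R,R]^{D_1}$, Lipschitz constant at most $2\sqrt dL_g$, and error at most $4\sqrt dL_g\eps$. Each of the $O(N)$ hat functions is a network of size $O(1)$ with parameters $O(k)$, and the output layer has $O(D_1N)$ weights. Hence $\tg_\NN\in\FN^D$. For $\tu\in\tM$ and $z=\tf(\tu)$,
\[
\|\tg_\NN\circ\tf_\NN(\tu)-\tu\|_{\SX}\le\Lambda\|\tf_\NN(\tu)-z\|_2+\|\tg_\NN(z)-\tg(z)\|_{\SX},
\]
which gives \eqref{eq:recon}.

\medskip
\noindent$\bullet$ {\bf The latent transformation.} The next lemma, proved in Appendix \ref{app:compress}, represents an interpolant exactly with fewer parameters than it has coefficients.

\begin{lemma}\label{lem:compress}
Let $A\ge4$ be an integer, $k=A^3-1$ and $H,\mu\ge1$. Let $c_i\in\ZZ^q$, $i\in\{0,\dots,k\}^d$, satisfy $\|c_i\|_\infty\le H$, and $\|c_i-c_{i'}\|_1\le\mu q$ for adjacent $i,i'$. Then $x\mapsto\sum_ic_i\psi(x-i)$ is a ReLU network with $O(1)$ layers, $O(\mu qA^{3d}/\log A)$ neurons and nonzero parameters, and parameter magnitudes $O(HA^{3d})$. The constants depend only on $d$.
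\end{lemma}

Let $\lambda=4L_\Psi\Lambda$, $A=\max\{4,\lceil(1+1/\eps)^{1/3}\rceil\}$ and $k=A^3-1$. Then $1/\eps\le k\le C/\eps$ and $\log A\ge c\ell$. Put $w_r=\sum_{y_j\in B_r}\omega_j$, and define the block averages
\[
\bar T_r(z)=\frac1{w_r}\sum_{y_j\in B_r}\omega_jT_j(z),\qquad r=1,\dots,q.
\]
The vector $P_\eps\bar T(z)$ is the orthogonal projection of $T(z)$ onto the range of $P_\eps$, so $\bar T$ is $\lambda$-Lipschitz. Since $T(z)\in\cK$, we also have $\|\bar T(z)\|_\infty\le R$ and $\|P_\eps\bar T(z)-T(z)\|_{\SY}\le G\eps$.

Let $\eta_r=\eps/\sqrt{qw_r}$. Let $c_{i,r}$ be $\bar T_r(z^i)/\eta_r$ rounded toward zero to an integer, and put $v_i=(\eta_rc_{i,r})_{r=1}^q$. Then
\[
\|v_i\|_\infty\le R,\qquad \|c_i\|_\infty\le R\sqrt q/\eps,\qquad \|P_\eps(v_i-\bar T(z^i))\|_{\SY}^2\le\sum_rw_r\eta_r^2=\eps^2 .
\]
For adjacent $i,i'$ it follows that
\begin{equation}\label{eq:adj}
\eps q^{-1/2}\|c_i-c_{i'}\|_2=\|P_\eps(v_i-v_{i'})\|_{\SY}\le(2\lambda+2)\eps,
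\end{equation}
and hence $\|c_i-c_{i'}\|_1\le(2\lambda+2)q$.

Apply Lemma \ref{lem:compress}, precompose with $z\mapsto\frac k2(\CL(z)+\mathbf 1)$, and multiply output $r$ by $\min\{\eta_r,R\}$. This network computes $\cI[v]$, because $\eta_r>R$ forces $c_{i,r}=0$ for all $i$. In view of \eqref{eq:q}, it has the stated $L_3,p_3,K_3,\kappa_3$. By Lemma \ref{lem:kuhn} and \eqref{eq:adj}, it is bounded by $R$ and has Lipschitz constant at most $\sqrt d(\lambda+1)k\eps=O(1)$. Thus $T_\NN=P_\eps\circ\cI[v]$ lies in $\FN^\Gamma$. By Lemma \ref{lem:kuhn} again, its distance from $T$ is at most $(1+2\sqrt d\lambda+G)\eps$.
\end{proof}

\subsection{Proof of the generalization theory in Theorem \ref{thm:upper}}\label{sec:pf-upper}

We need three lemmas. The first passes from the sample to the population without reference to the size of any network. Its proof, in Appendix \ref{app:transport}, uses a dyadic coupling as in \cite{dss}; transport bounds for Lipschitz predictors also appear in \cite{hou}. We allow each sample point twice its mass. This avoids the two-dimensional logarithm of optimal matching \cite{akt} and works for every distribution.

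\begin{lemma}\label{lem:transport}
Let $z_1,\dots,z_n$ be i.i.d.\ with law $\rho$ on $[-1,1]^d$. There is a function $W$ of these points with $\EE W^2\le C_d\,n^{-2/\max\{d,2\}}$ such that, simultaneously for all Lipschitz $r:[-1,1]^d\to\RR$,
\[
\int r^2\,d\rho\le\frac4n\sum_{i=1}^nr(z_i)^2+2\,\Lip(r)^2\,W^2 .
\]
\end{lemma}

The other two lemmas are versions of standard results; see \cite{sh} and \cite{vdg}. Proofs are included in Appendices \ref{app:cover} and \ref{app:ls}.

\begin{lemma}\label{lem:cover}
Let $B,\kappa,K\ge1$, $\delta\in(0,1]$ and $\bar p=\max\{p,d_1,d_2\}$. In the norm $\sup_{x\in[-B,B]^{d_1}}\|F(x)\|_\infty$, the logarithm of the $\delta$-covering number of $\FN(d_1,d_2,L,p,K,\kappa,M;\Lambda)$ is at most $CK\big(L\log(2\kappa\bar p)+\log(B/\delta)\big)$, with $C$ absolute.
\end{lemma}

\begin{lemma}\label{lem:ls}
Equip $(\RR^{D_2})^n$ with the norm $\|\theta\|_n^2=\frac1n\sum_i\|\theta_i\|_{\SY}^2$. Fix a point $\theta^0$ and a set $\Theta$ in this space. Suppose that, for some $\delta>0$ and $V\ge1$,
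\[
\log\cN(2^{-l}\delta,\Theta,\|\cdot\|_n)\le(l+1)V\qquad(l=0,1,\dots).
\]
Let $\noise$ consist of $n$ noise vectors as in Setting \ref{set}, and let $\widehat\theta$ minimize $\|\theta-\theta^0-\noise\|_n$ over $\Theta$. Then, with $\tau$ as in \eqref{eq:rate} and $C$ absolute,
\[
\EE\|\widehat\theta-\theta^0\|_n^2\le C\Big(\inf_{\theta\in\Theta}\|\theta-\theta^0\|_n^2+\delta^2+\tau V\Big).
\]
\end{lemma}

Let $z_i=f(u_i)$, and let $\rho$ be their common law. For $z\in[-1,1]^d$ define the errors of the two stages,
\begin{equation}\label{eq:r}
r_1(z)=\|\DN\circ\EN(\tg(z))-\tg(z)\|_{\SX},\qquad r_2(z)=\|\Phi^n_\NN(\tg(z))-\Phi(\tg(z))\|_{\SY}.
\end{equation}
Then $\tu_i=\tg(z_i)$ and $\cR(\Phi^n_\NN)=\EE\int r_2^2\,d\rho$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\eps=\eps_n$. If $h>1$, then $\eps=1$ and the claim follows from $r_2\le2R$. So assume $h\le1$, which gives $\eps\ge h$. Then $D_2\tau\le\eps^{2+d}$ or $\tau\le\eps^{2+d+m}$. In either case \eqref{eq:q} yields
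\begin{equation}\label{eq:balance}
\tau qN\le2^m\eps^2 .
\end{equation}
The constraints on the network classes ensure that $\Lip(r_1)\le C$ and $\Lip(r_2)\le C$ for every realization of the data. Also, $n^{-2/\max\{d,2\}}\le\eps^2$.

\paragraph{Bounding the error of Stage I.}
By \eqref{eq:recon} and minimality in \eqref{eq:stage1}, we have $\frac1n\sum_{i\in I_1}r_1(z_i)^2\le C\eps^2$. Lemma \ref{lem:transport} then gives $\EE\int r_1^2\,d\rho\le C\eps^2$. It follows that
\begin{equation}\label{eq:r1}
\EE\,\frac1n\sum_{i\in I_2}r_1(z_i)^2\le C\eps^2 .
\end{equation}
Indeed, without splitting this is the first of the two bounds. With splitting it is the second, because $(z_i)_{i\in I_2}$ is independent of $r_1$.

\paragraph{Bounding the empirical error of Stage II.}
Condition on all the inputs. This fixes $\EN$ and $\DN$ and leaves the law of the noise unchanged. We apply Lemma \ref{lem:ls} to
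\begin{equation}\label{eq:Theta}
\theta^0=(\Phi(\tu_i))_{i\in I_2},\qquad \Theta=\big\{(\Gamma'\circ\EN(\tu_i))_{i\in I_2}:\ \Gamma'\in\FN^\Gamma\big\}.
\end{equation}
The map $T=\Phi\circ\DN$ has values in $\cK$ and is $4L_\Psi\Lambda$-Lipschitz. Let $T_\NN$ be its approximation from Theorem \ref{thm:approx}(iii). Since $\EN$ has values in $[-1,1]^d$,
\[
\|T_\NN\circ\EN(\tu_i)-\Phi(\tu_i)\|_{\SY}\le C\eps+\|\Phi(\DN\circ\EN(\tu_i))-\Phi(\tu_i)\|_{\SY}\le C\eps+4L_\Psi r_1(z_i).
\]
Next we bound the entropy of $\Theta$. We have $\|P_\eps a\|_{\SY}\le\|a\|_\infty$ and $L_3=O(1)$. By \eqref{eq:q}, the logarithms of $\kappa_3$, $p_3$ and $q$ are $O(\ell)$. Lemma \ref{lem:cover} therefore gives
\[
\log\cN(2^{-l}\eps,\Theta,\|\cdot\|_n)\le C\,\frac{qN}{\ell}\,(\ell+l)\le C(l+1)qN .
\]
Use Lemma \ref{lem:ls} with $\delta=\eps$ and $V=CqN$, and average over the inputs. By \eqref{eq:balance} and \eqref{eq:r1},
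\begin{equation}\label{eq:r2}
\EE\,\frac1n\sum_{i\in I_2}r_2(z_i)^2\le C\Big(\eps^2+\EE\,\frac1n\sum_{i\in I_2}r_1(z_i)^2+\tau qN\Big)\le C\eps^2 .
\end{equation}

\paragraph{Putting the bounds together.}
Lemma \ref{lem:transport} holds for all Lipschitz functions at once, so it applies to the random function $r_2$ and the sample $(z_i)_{i\in I_2}$. Together with \eqref{eq:r2}, it gives
\[
\cR(\Phi^n_\NN)\le C\eps^2+Cn^{-2/\max\{d,2\}}\le C\eps^2 .\qedhere
\]
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:lower}}\label{sec:pf-lower}

We use Assouad's lemma \cite[Theorem 2.12]{tsy} in the following form. Let $(\mathbb P_\theta)_{\theta\in\{0,1\}^M}$ be probability laws such that any two whose indices differ in one coordinate have total variation distance at most $1/2$. Then every estimator of $\theta$ has expected Hamming error at least $M/4$ for some $\theta$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
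Here $\tau=\sigma^2/(nD_2)$. An integer $k\ge1$ and a number $\alpha\in(0,1]$ will be chosen at the end. Let $\gamma$ be the image under $g$ of
\[
\rho=(1-\alpha)\delta_{\mathbf 1}+\alpha\,\mathrm{Unif}([-1,1]^d).
\]

\paragraph{Constructing the operators.}
Divide $[-1,1]^d$ into $k^d$ congruent cubes $Q_i$, and let $\varphi_i(z)$ be the $\ell^\infty$ distance from $z$ to $\RR^d\setminus Q_i$. Then $0\le\varphi_i\le1/k$ and $\varphi_i(\mathbf 1)=0$. By scaling, $\int\varphi_i^2\,d\rho=\alpha c_dk^{-2-d}$ for some $c_d\in(0,1]$.

Let $b=\lceil s/k\rceil$. Then $b\le s$ and $1/k\le b/s\le2/\min\{k,s\}$. In $[0,1]^m$ place $\lfloor s/b\rfloor^m$ cubes with disjoint interiors, each made of $b^m$ grid cells. Their total volume is at least $2^{-m}$. Put $\eta=1/(8m)$. Fix a $C^1$ function $\chi:\RR\to[0,1]$ that vanishes outside $(0,1)$ and equals $1$ on $[\eta,1-\eta]$. Let $\chi_j$ be the $m$-fold tensor product of $\chi$, rescaled to the $j$th cube.

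If $t\ge1$ of the midpoints $\frac1{2b},\frac3{2b},\dots$ lie below $\eta$, then $t\le2t-1<2\eta b$. So a fraction at least $1-4\eta$ of the $b$ midpoints in $[0,1]$ lies in $[\eta,1-\eta]$. Since $(1-4\eta)^m\ge1/2$,
\begin{equation}\label{eq:chi}
\|\chi_j\|_\cY^2\ \text{ and }\ \|\SY(\chi_j)\|_{\SY}^2\quad\text{both lie in }\big[\tfrac12(b/s)^m,\ (b/s)^m\big].
\end{equation}
For an array $\theta=(\theta_{ij})$ of $M=k^d\lfloor s/b\rfloor^m$ bits define
\[
\Psi_\theta(u)=a\sum_{i,j}\theta_{ij}\,\varphi_i(f(u))\,\chi_j,\qquad
a=\min\Big\{R,\ \frac{L_\Psi}{L_f},\ \frac G{m\|\chi'\|_\infty},\ 2^{-\frac{m+1}2}\Big\}.
\]
At each pair $(u,y)$ at most one term is nonzero. Hence $|\Psi_\theta(u)|\le R$ and
\[
\|\nabla\Psi_\theta(u)\|_1\le\frac ak\,m\|\chi'\|_\infty\,\frac sb\le G .
\]
Each function $\sum_i\theta_{ij}\varphi_i=\max_i\theta_{ij}\varphi_i$ is $1$-Lipschitz, so $\Psi_\theta$ is $L_\Psi$-Lipschitz. By \eqref{eq:chi} and disjointness, the output inequalities in Assumption \ref{as:grid} hold on the whole span of the $\chi_j$. Thus every $\Psi_\theta$ is admissible.

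\paragraph{Reduction to testing.}
The $M$ maps $z\mapsto a\varphi_i(z)\SY(\chi_j)$ are orthogonal in $L^2(\rho;\RR^{D_2})$ and have a common squared norm $\Delta^2$. By \eqref{eq:chi},
\begin{equation}\label{eq:Delta}
M\Delta^2\ge c\,\alpha k^{-2},\qquad \Delta^2\le\tfrac12k^{-2-d}\max\{k^{-m},D_2^{-1}\}.
\end{equation}
Given $\widehat\Phi$, project $\widehat\Phi\circ\tg$ onto these maps and round each coefficient to the nearer of $0$ and $1$. By Bessel's inequality, the loss of $\widehat\Phi$ is at least $\Delta^2/4$ times the number of wrong bits. Assouad's lemma now shows that
\begin{equation}\label{eq:assouad}
\max_\theta\cR(\widehat\Phi)\ge M\Delta^2/16\ge c\,\alpha k^{-2},
\end{equation}
provided that changing one bit changes the law of the data by at most $1/2$ in total variation. We ensure this in two ways.

\paragraph{The noise term.}
Suppose $\sigma>0$. Take $\alpha=1$ and $k=\lceil1/h\rceil$. Then $k^{-2-d-m}\le\tau$ and $k^{-2-d}\le D_2\tau$, so \eqref{eq:Delta} gives $\Delta^2\le\tau/2$. The Kullback--Leibler divergence between the two laws is $2n\cdot D_2\Delta^2/(2\sigma^2)=\Delta^2/\tau\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So \eqref{eq:assouad} gives the lower bound $c\min\{h,1\}^2$. If $\sigma=0$, then $h=0$ and this bound is trivial.

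\paragraph{The sampling term.}
Changing $\theta_{ij}$ affects the data only if some latent sample satisfies $\varphi_i>0$. This event has probability at most $2n\alpha k^{-d}$. For $d\ge2$ take $\alpha=1$ and $k=\lceil(4n)^{1/d}\rceil$. For $d=1$ take $\alpha=1/(4n)$ and $k=1$. In both cases \eqref{eq:assouad} applies and gives the lower bound $cn^{-2/\max\{d,2\}}$.

The larger of the two lower bounds is at least $c\eps_n^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}\label{sec:pf-free}

As in \cite{ldll}, we compare the Stage II minimizer with a network that first decodes and then applies an approximation of $\Phi$. In \cite{ldll} that approximation is controlled only within distance $\xi$ of $\tM$. Markov's inequality then turns a mean squared reconstruction error $e$ into $\xi^2+e/\xi^2\ge2\sqrt e$, which halves the exponent. The global Lipschitz bound in Theorem \ref{thm:approx}(i) removes this loss.

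The trained networks now have no uniform Lipschitz bound, so we replace Lemma \ref{lem:transport} by the following standard inequality, proved in Appendix \ref{app:dev}.

\begin{lemma}\label{lem:dev}
Let $\mathcal G$ be a fixed class of functions with values in $[0,B]$, let $z_1,\dots,z_n$ be i.i.d.\ with law $\rho$, and let $\widehat\varphi\in\mathcal G$ be random, with arbitrary dependence on the sample. For every $\delta>0$,
\[
\EE\int\widehat\varphi\,d\rho\le\EE\,\frac2n\sum_{i=1}^n\widehat\varphi(z_i)+\frac{2B}n\log\cN(\delta,\mathcal G,\|\cdot\|_\infty)+3\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Define $r_1,r_2$ by \eqref{eq:r}, and put $V=\bar DN\log n\log(n\bar D)$. Note that $\eps^2=N/n\le CV/n$.

Consider three classes: $\FN^\Gamma$, the compositions $D\circ E$, and the compositions $\Gamma'\circ E$, where $E,D,\Gamma'$ range over their classes. All three consist of networks with depth $O(\log n)$, width $O(N+\bar D)$, and $O(\bar DN)$ parameters of magnitude $O(n)$. By Lemma \ref{lem:cover}, on inputs bounded by $\max\{R,1\}$ their log-covering numbers at scale $2^{-l}/n$ are at most $C(l+1)V$.

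The squared errors $r_1^2,r_2^2$ take values in $[0,4R^2]$. They change by at most $4R\delta$ when the network is replaced by a map bounded by $R$ at uniform distance $\delta$. Centers of a cover can be clipped to satisfy this bound. Lemma \ref{lem:dev} therefore gives
\begin{equation}\label{eq:dev}
\EE\int r_j^2\,d\rho\le\EE\,\frac2n\sum_{i\in I_j}r_j(z_i)^2+\frac{CV}n,\qquad j=1,2 .
\end{equation}
By \eqref{eq:recon}, the training loss of Stage I is at most $C\eps^2$. Combining this with \eqref{eq:dev} for $j=1$, and arguing as for \eqref{eq:r1}, we get
\[
\EE\,\frac1n\sum_{i\in I_2}r_1(z_i)^2\le\frac{CV}n .
\]

Apply the construction of Theorem \ref{thm:approx}(ii) to $\Phi\circ\tg$ in place of $\tg$. This gives a network $\Gamma_\NN$ bounded by $R$, with $O(D_2N)$ parameters, Lipschitz constant $O(1)$ and error $C\eps$. The network $\Phi_\NN=\Gamma_\NN\circ\tf_\NN$ is then $C$-Lipschitz on all of $\RR^{D_1}$, and it is within $C\eps$ of $\Phi$ on $\tM$. The sizes $L_4,p_4,K_4,\kappa_4$ are large enough that $\Phi_\NN\circ\DN\in\FN^\Gamma$, and
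\[
\|(\Phi_\NN\circ\DN)\circ\EN(\tu_i)-\Phi(\tu_i)\|_{\SY}\le Cr_1(z_i)+\|\Phi_\NN(\tu_i)-\Phi(\tu_i)\|_{\SY}\le Cr_1(z_i)+C\eps .
\]
Condition on the inputs and apply Lemma \ref{lem:ls} to \eqref{eq:Theta} with $\delta=1/n$. Since $\tau\le\sigma^2/n$, averaging over the inputs gives
\[
\EE\,\frac1n\sum_{i\in I_2}r_2(z_i)^2\le C(1+\sigma^2)\frac Vn .
\]
Now \eqref{eq:dev} with $j=2$ completes the proof, because $N/n=n^{-2/(2+d)}$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:disc}

We have determined, up to constant factors, the minimax error of learning a Lipschitz operator with low-dimensional inputs from noisy outputs on a uniform grid. A Lipschitz-constrained AENet attains it for every sample size, noise level and grid size. Without constraints, AENet attains the classical exponent $2/(2+d)$. We close with the limitations of these results.

\medskip
\noindent{\bf Optimization:} Like the analysis in \cite{ldll}, ours concerns global minimizers, and it does not provide an algorithm for finding them. The Lipschitz constraint is imposed on the realized function. We have not shown that layerwise norm constraints, which are easier to enforce, give the same rate.

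\noindent{\bf Choice of architecture:} The classes in Theorem \ref{thm:upper} depend on $d$, on $\sigma$ and on upper bounds for the other model constants. We do not address their selection from data.

\noindent{\bf Noise model:} The gain from a fine output grid relies on the independence of the noise across grid points. It should not be expected for errors that are strongly correlated in space.

\noindent{\bf Unconstrained networks:} Remark \ref{rem:sharp} shows that the exponent in Theorem \ref{thm:free} is sharp for those classes. We do not know whether its logarithms and its dependence on $\bar D$ are necessary.

\appendix
\section{Proofs of Lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:ext}}\label{app:ext}
By Assumption \ref{as:grid}, $\SX$ is injective on $\cM$, and both it and its inverse are $2$-Lipschitz. Likewise $\SY$ is $2$-Lipschitz on $\Psi(\cM)$. This gives the three constants.

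Kirszbraun's theorem \cite{kirsz} states that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. It applies here because all our norms come from inner products. We follow the extension by the nearest-point projection onto $[-R,R]^{D_1}$, $[-R,R]^{D_2}$ or $\cK$. These sets are closed and convex and contain the original values, so the projection is $1$-Lipschitz and leaves those values unchanged. \qed

\subsection{Proof of Lemma \ref{lem:kuhn}}\label{app:kuhn}
The vanishing of $\psi$ for $\|x\|_\infty\ge1$ is clear from its definition. Up to integer translations and permutations of the coordinates, almost every point lies in the open simplex $1>x_1>\dots>x_d>0$. Its vertices are $i_l=e_1+\dots+e_l$ for $0\le l\le d$, where the $e_l$ are the coordinate vectors. With $x_0=1$ and $x_{d+1}=0$, direct evaluation gives $\psi(x-i_l)=x_l-x_{l+1}$.

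Any other $i\in\{0,1\}^d$ has a coordinate $0$ at some position $j$ and a coordinate $1$ at some position $j'>j$. Two coordinates of $x-i$ then differ by $x_j-x_{j'}+1>1$, so $\psi(x-i)=0$. For $i\notin\{0,1\}^d$ we have $\|x-i\|_\infty\ge1$. Hence the translates of $\psi$ sum to $1$, everywhere by continuity. On $[0,k]^d$ only the nodes in $\{0,\dots,k\}^d$ contribute, which gives the convex combination.

On the simplex above, the $l$th partial derivative of $\sum_iv_i\psi(x-i)$ is $v_{i_l}-v_{i_{l-1}}$, a difference at adjacent nodes. The Lipschitz bound follows because the map is continuous and piecewise affine on a convex set, $\|\cdot\|_1\le\sqrt d\|\cdot\|_2$, and $\CL$ is $1$-Lipschitz. \qed

\subsection{Proof of Lemma \ref{lem:compress}}\label{app:compress}
Put $B=A^d$. Write each node as $i=Ab+a$, where $a\in\{0,\dots,A-1\}^d$ takes $B$ values and $b\in\{0,\dots,A^2-1\}^d$ takes $B^2$ values. The function to be computed is $\sum_bF_b$, where
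\[
F_b(x)=\sum_ac_{Ab+a}\,\psi(x-Ab-a).
\]
The function $F_b$ vanishes outside the box $Ab+[-1,A]^d$.

\paragraph{Sharing the hat functions.}
For $\pi\in\{0,1\}$, define a continuous function $\xi_\pi:\RR\to\RR$ as follows. For each $j\in\{0,\dots,A^2-1\}$ with $j\equiv\pi\pmod2$, set $\xi_\pi(t)=t-Aj$ on $[Aj-2,Aj+A+1]$. Consecutive intervals of this kind are separated by gaps of length $A-3\ge1$. Let $\xi_\pi$ be affine on the gaps and constant on the two remaining half-lines. It has $O(A^2)$ breakpoints and slopes of magnitude at most $7$, so it is a network with one hidden layer of $O(A^2)$ neurons.

For $\pi\in\{0,1\}^d$ put $\xi_\pi(x)=(\xi_{\pi_l}(x_l))_{l=1}^d$. Let $\pi(b)$ be the parity vector of $b$, and define
\[
Y_b(x)=\sum_ac_{Ab+a}\,\psi(\xi_{\pi(b)}(x)-a).
\]
Then $\|Y_b(x)\|_\infty\le H$ everywhere, and $Y_b=F_b$ on $Ab+[-2,A+1]^d$. Let $d_b(x)$ be the $\ell^1$ distance from $x$ to $Ab+[-1,A]^d$, which is a sum of $2d$ ReLU units. Coordinatewise,
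\begin{equation}\label{eq:gate}
F_b=\ReLU(Y_b-Hd_b)-\ReLU(-Y_b-Hd_b).
\end{equation}
Indeed, if $d_b=0$, both sides equal $Y_b$. If $0<d_b<1$, then $Y_b=F_b=0$. If $d_b\ge1$, both sides vanish.

The functions $\xi_\pi$, the $2^dB$ hats $\psi(\xi_\pi(x)-a)$, the distances $d_b$, the gates \eqref{eq:gate} and the sum over $b$ together use $O(1)$ layers and $O(qB^2)$ parameters. It remains to compute the $Y_b$ from the hats.

\paragraph{Sharing the coefficient patterns.}
List the offsets as $a_1,\dots,a_B$ along a snake path, so that consecutive ones are adjacent. Fix $\pi$ and put $S_\nu=\sum_{\nu'\ge\nu}\psi(\xi_\pi(x)-a_{\nu'})$. For $\pi(b)=\pi$ and $1\le r\le q$, summation by parts gives
\[
Y_{b,r}=c_{Ab+a_1,r}\,S_1+\sum_{\nu=2}^B\Delta_{b,r,\nu}S_\nu,\qquad \Delta_{b,r,\nu}=c_{Ab+a_\nu,r}-c_{Ab+a_{\nu-1},r}\in\ZZ .
\]
Encode the last sum as a word in the letters $\{\to,+,-\}$: for $\nu=2,\dots,B$, write $\to$ followed by $|\Delta_{b,r,\nu}|$ copies of the sign of $\Delta_{b,r,\nu}$. To evaluate the word, start with a counter $\nu=1$. The letter $\to$ increases the counter, and a letter $\pm$ adds $\pm S_\nu$ to the total.

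Cut each word into pieces of length $t=\lceil\frac12\log_3B\rceil$, the last piece possibly shorter. The contribution of a piece is determined by its letters and by the value of the counter at its start. So, over all $b$ and $r$, at most $B3^{t+1}\le9B^{3/2}$ different contributions occur for each $\pi$. Each is a linear combination of $B$ hats with coefficients of magnitude at most $t$. One layer computes all of them, together with $S_1$, using $O(B^{5/2})$ parameters.

The next layer forms $Y_{b,r}$ from these values. It uses at most $2+(B+\sum_\nu|\Delta_{b,r,\nu}|)/t$ of them. The coefficients are $c_{Ab+a_1,r}$ and the multiplicities of the contributions, so they are at most $B(1+2H)$ in magnitude. Since $\sum_r|\Delta_{b,r,\nu}|\le\mu q$, the total number of coefficients over all $b$ and $r$ is at most
\[
2qB^2+(1+\mu)qB^3/t .
\]
Finally, $t\ge c\log A$ and $B^{5/2}\le CB^3/\log A$. All parts of the network thus use $O(\mu qB^3/\log A)$ neurons and parameters, of magnitude $O(HA^{3d})$. \qed

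\subsection{Proof of Lemma \ref{lem:transport}}\label{app:transport}
Let $\rho_n$ be the empirical measure and $J=\lceil d^{-1}\log_2n\rceil$. We build a measure $\Pi$ on pairs $(z,z')$ with first marginal $\rho$ and second marginal at most $2\rho_n$.

Start with $\Pi=0$ and visit the levels $l=J,J-1,\dots,0$. For each $Q\in\cQ_l$, let $\alpha$ and $\beta$ be the parts of $\rho|_Q$ and $2\rho_n|_Q$ not yet used by the marginals of $\Pi$. Add $\alpha\otimes\beta/\max\{\alpha(Q),\beta(Q)\}$ to $\Pi$, or nothing if both masses vanish. This uses mass $\min\{\alpha(Q),\beta(Q)\}$ from each side.

Every earlier pair with one point in $Q$ has both points in $Q$. Hence $\alpha(Q)-\beta(Q)=\rho(Q)-2\rho_n(Q)$, and the mass of $\rho$ left after level $l$ is
\[
U_l=\sum_{Q\in\cQ_l}\big(\rho(Q)-2\rho_n(Q)\big)_+ .
\]
In particular $U_0=0$, so $\Pi$ has the required marginals. Pairs formed at level $l$ have squared distance at most $4d\cdot4^{-l}$, and for $l<J$ their mass is at most $U_{l+1}$. Therefore
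\[
\int\|z-z'\|_2^2\,d\Pi\le W^2:=4d\Big(4^{-J}+4\sum_{l=1}^J4^{-l}U_l\Big).
\]
Integrating $r(z)^2\le2r(z')^2+2\Lip(r)^2\|z-z'\|_2^2$ against $\Pi$ proves the inequality of the lemma.

It remains to bound $\EE W^2$. We have $4^{-J}\le n^{-2/d}$. Put $t_Q=n\rho(Q)/8$. By Chernoff's bound, $\rho_n(Q)\le\rho(Q)/2$ with probability at most $e^{-t_Q}$. Thus
\begin{equation}\label{eq:U}
\EE U_l\le\frac8n\sum_{Q\in\cQ_l}t_Qe^{-t_Q}\le\frac{8\cdot2^{ld}}n .
\end{equation}
So $\sum_{l\le J}4^{-l}\EE U_l$ is $O(1/n)$ for $d=1$, and it is $O(2^{J(d-2)}/n)=O(n^{-2/d})$ for $d\ge3$.

For $d=2$, let $a_l=4^{-l}\sum_{Q\in\cQ_l}e^{-t_Q}\in[0,1]$. The values $t_{Q'}$ of the four children of $Q$ have average $t_Q/4$. By convexity of the exponential,
\[
a_{l+1}-a_l\ge4^{-l}\sum_{Q\in\cQ_l}\big(e^{-t_Q/4}-e^{-t_Q}\big)\ge\frac34\,4^{-l}\sum_{Q\in\cQ_l}t_Qe^{-t_Q}.
\]
The left sides sum to at most $1$. The first inequality in \eqref{eq:U} now gives $\sum_l4^{-l}\EE U_l\le32/(3n)$. \qed

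\subsection{Proof of Lemma \ref{lem:cover}}\label{app:cover}
Pad the hidden layers with zeros to width $p$, and put $S=\kappa(\bar p+1)$. On $[-B,B]^{d_1}$, the values in layer $l$ are bounded by $BS^l$. Round every parameter toward zero to a multiple of $\eta=\delta/(LBS^L)$. This preserves the sparsity and the bound $\kappa$. The resulting error $e_l$ in layer $l$ satisfies $e_l\le Se_{l-1}+\eta BS^l$ with $e_0=0$. So the output changes by at most $\eta LBS^L=\delta$.

There are $L$ possible depths, at most $L\bar p(\bar p+1)$ positions for each of the $K$ parameters, and at most $2\kappa/\eta+1$ values for each. The number of rounded networks is therefore at most $L\big(L\bar p(\bar p+1)(2\kappa/\eta+1)\big)^K$. Taking logarithms proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:ls}}\label{app:ls}
We may assume $\tau>0$, since otherwise the noise vanishes. For fixed $\theta$, the variable $\langle\noise,\theta\rangle_n$ is sub-Gaussian with variance proxy $\sigma^2n^{-2}\sum_{i,j}\omega_j^2\theta_{ij}^2\le\tau\|\theta\|_n^2$. A sub-Gaussian variable $X$ with proxy $\tau$ satisfies $\EE e^{X^2/(4\tau)}\le\sqrt2$. For a finite set $F$, let $\zeta(F)$ be the maximum of $|\langle\noise,\theta\rangle_n|/\|\theta\|_n$ over $\theta\in F$, with $0/0=0$. Jensen's inequality gives
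\[
\EE\,\zeta(F)^2\le4\tau\log(2\,\#F).
\]

Fix $\theta^*\in\Theta$, and let $\Theta_l$ be the set of centers of a minimal $2^{-l}\delta$-cover of $\Theta$. Put $\zeta_0=\zeta(\Theta_0-\theta^*)$ and $\zeta_l=\zeta(\Theta_l-\Theta_{l-1})$ for $l\ge1$. Then $\EE\zeta_l^2\le8(l+1)\tau V$. Choose $\theta^{(l)}\in\Theta_l$ within $2^{-l}\delta$ of $\widehat\theta$, so that
\[
\widehat\theta-\theta^*=(\theta^{(0)}-\theta^*)+\sum_{l\ge1}(\theta^{(l)}-\theta^{(l-1)}),\qquad \|\theta^{(l)}-\theta^{(l-1)}\|_n\le3\cdot2^{-l}\delta .
\]
Write $e=\|\widehat\theta-\theta^0\|_n$ and $e_*=\|\theta^*-\theta^0\|_n$. Minimality of $\widehat\theta$ gives
\[
e^2\le e_*^2+2\langle\noise,\widehat\theta-\theta^*\rangle_n\le e_*^2+2\zeta_0(e+e_*+\delta)+6\delta\sum_{l\ge1}2^{-l}\zeta_l .
\]
Use $2\zeta_0e\le e^2/2+2\zeta_0^2$, and $2xy\le x^2+y^2$ on the other products. This yields
\[
\frac{e^2}2\le2e_*^2+4\delta^2+4\zeta_0^2+3\sum_{l\ge1}2^{-l}\zeta_l^2 .
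\]
Taking expectations, and then the infimum over $\theta^*$, proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:dev}}\label{app:dev}
For a function $\varphi$ with values in $[0,B]$, put $X(\varphi)=\int\varphi\,d\rho-\frac2n\sum_i\varphi(z_i)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\EE e^{-\varphi(z_i)/B}\le\exp(-\frac1{2B}\int\varphi\,d\rho)$. By independence, $\EE\exp(nX(\varphi)/(2B))\le1$.

Take a minimal $\delta$-cover of $\mathcal G$ and clip its centers to $[0,B]$. By Jensen's inequality, the expected maximum of $X$ over the centers is at most $\frac{2B}n\log\cN(\delta,\mathcal G,\|\cdot\|_\infty)$. Replacing $\widehat\varphi$ by a center within distance $\delta$ changes $X$ by at most $3\delta$. \qed

\end{document}
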